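# Least Action Principles and Dissipation on Rough Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponentially weighted actions have been proposed as a foundation for both mechanics and learning. When the potential is differentiable and there is no friction term, their minimizers approximate Newton's law. Minimizers also exist for potentials that are only continuous, and we ask whether they still conserve energy in the limit. We prove that they do, in every dimension, if the potential is Hölder continuous with exponent larger than 2/3. In dimension at least two this exponent is sharp: at 2/3 energy can be lost at a finite rate, and below 2/3 it can all be lost instantly. In dimension one we find the limiting law of motion, which contains a friction generated by the quadratic variation of the potential. On a Brownian potential the kinetic energy, as a function of position, is a multiple of a Bessel process of dimension 1/2, and the motion stops permanently in finite time.

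## 1 Introduction

A learning process can be described as the motion of a vector of parameters $q(t)\in\mathbb R^n$ in a potential $V$, the loss. The standard model is the heavy ball equation
$$m\ddot q+\eta\dot q+\nabla V(q)=0 .$$
Friction is what allows the parameters to settle, because for $\eta=0$ the energy $\frac m2|\dot q|^2+V(q)$ is constant.

Betti and Gori [2] advocate obtaining such dynamics by minimization. Their starting point is the functional
$$\mathsf W_\varepsilon(q)=\int_0^Te^{-t/\varepsilon}\Big(\frac{\varepsilon^2}2|\ddot q|^2+V(q)\Big)dt \tag{1}$$
on curves $q\in H^2((0,T);\mathbb R^n)$ with $q(0)=q^0$ and $\dot q(0)=q^1$. In the limit $\varepsilon\to0$ it corresponds to $m=1$ and $\eta=0$, and friction is obtained by adding a further term. Their existence theorem only requires the potential to be continuous and bounded below. Thus the principle produces trajectories even when there is no force $\nabla V$ with which to write Newton's law.

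Are these trajectories still frictionless? For a minimizer $q_\varepsilon$ of (1), put
$$E_\varepsilon(t)=\tfrac12|\dot q_\varepsilon(t)|^2+V(q_\varepsilon(t)),\qquad E^0=\tfrac12|q^1|^2+V(q^0).$$
We ask whether $E_\varepsilon(t)\to E^0$. The answer depends on the Hölder exponent $\alpha$ of $V$, as Table 1 shows. The question is modelled on Onsager's criterion for ideal fluids, where the critical exponent is $1/3$ (see [3, 6]).

| **Potential** | **Dimension** | **Behavior as $\varepsilon\to0$** |
|---|---|---|
| $\alpha>2/3$ | any | Energy is conserved. |
| $\alpha=2/3$ | $n\ge2$ | The dissipation rate is bounded and can be positive. |
| $\alpha<2/3$ | $n\ge2$ | All the energy can be lost instantly. |
| $\alpha>2/5$, quadratic variation $Q$ | $n=1$ | While positive, the kinetic energy obeys $dk=-dV-dQ/(4k)$. |

*Table 1. Roughness of the potential and dissipation.*

Section 2 recalls earlier work and derives an energy balance that uses no derivative of $V$. Section 3 proves the first three rows of the table, with matching upper and lower rates for every $\alpha$. Section 4 proves the last row and determines the whole motion on a Brownian potential. Section 5 states what remains open.

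## 2 Minimizers and energy balance

Functionals like (1) originate in a conjecture of De Giorgi on wave equations [4], essentially proved by Serra and Tilli [10, 11]. Liero and Stefanelli [7] showed that, for $V\in C^1(\mathbb R^n)$ bounded below, minimizers of (1) converge along subsequences to solutions of Newton's equation. Forcing terms were treated by Tentarelli and Tilli [12] and by Mainini and Percivale [8]. These results assume a differentiable potential, and the abstract theory of [11, 12] yields an energy inequality. For first order dynamics, the interaction of a variational time step with an oscillating energy is studied in [1]. We know of no earlier regularity threshold for energy conservation in (1), and of no example in which conservation fails.

Throughout the paper we assume, for some $\alpha\in(0,1)$,
$$V\ge0,\qquad [V]_\alpha:=\sup_{x\ne y}\frac{|V(x)-V(y)|}{|x-y|^\alpha}<\infty. \tag{2}$$
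Minimizers exist by the direct method as in [2], since the initial conditions and $\|\ddot q\|_{L^2}$ control the $H^2$ norm. They need not be unique, and all our statements hold for every choice of minimizers. We set
$$\gamma=\frac2{2-\alpha}\in(1,2),\qquad \theta=\alpha\gamma=2\gamma-2>\alpha,\qquad\text{so that}\quad \theta-1=\frac{3\alpha-2}{2-\alpha}.$$

Let $\varepsilon\le1$. We write $q=q_\varepsilon$ and extend it beyond $T$ with constant velocity. In this section $C$ depends only on $\alpha$ and on upper bounds for $[V]_\alpha$ and $E^0$. Following [11], we use the average
$$\mathcal Ag(t)=\int_0^\infty e^{-r}g(t+\varepsilon r)\,dr .$$
It satisfies $\varepsilon\frac d{dt}\mathcal Ag=\mathcal Ag-g$. Its powers $\mathcal A^2$ and $\mathcal A^3$ have kernels $re^{-r}$ and $\frac12r^2e^{-r}$.

**Lemma 1.** *For all $t,r\ge0$,*
$$\mathcal A|\ddot q|^2(t)\le(8[V]_\alpha)^\gamma\,\varepsilon^{\theta-2}, \tag{3}$$
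$$|q(t+\varepsilon r)-q(t)-\varepsilon r\dot q(t)|\le C\varepsilon^\gamma(1+r)^2. \tag{4}$$
*Moreover, for fixed $\varepsilon$, we have $\int_t^T|\ddot q|^2=o(T-t)$ as $t\uparrow T$.*

*Proof.* We may assume $t<T$. Let $\|\cdot\|$ be the $L^2$ norm for the measure $d\mu=\varepsilon^{-1}e^{-(s-t)/\varepsilon}ds$ on $(t,T)$, which has mass at most one. If $g(t)=0$, integration by parts gives $\|g\|^2\le2\varepsilon\int g\cdot\dot g\,d\mu$, and hence the weighted Poincaré inequality $\|g\|\le2\varepsilon\|\dot g\|$ (compare [10]). Therefore $h(s)=q(s)-q(t)-(s-t)\dot q(t)$ satisfies $\|h\|\le4\varepsilon^2\|\ddot q\|$.

Compare $q$ with the curve that follows $q$ up to time $t$ and its tangent line afterwards. Minimality gives
$$\frac{\varepsilon^2}2\|\ddot q\|^2\le[V]_\alpha\int|h|^\alpha d\mu\le[V]_\alpha\big(4\varepsilon^2\|\ddot q\|\big)^\alpha. \tag{5}$$
Thus $\|\ddot q\|^{2-\alpha}\le8[V]_\alpha\varepsilon^{2\alpha-2}$, which is (3). By Cauchy–Schwarz, the integral of $|\ddot q|$ over any interval of length $\varepsilon$ is then at most $C\varepsilon^{\gamma-1}$, and (4) follows. The last claim follows from the first inequality in (5), because $\sup_{(t,T)}|h|\to0$ as $t\uparrow T$. ∎

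**Dissipation without friction.** The Euler–Lagrange equation is not available, but we can still reparametrize time. Identity (6) below is a finite-horizon version of an identity of Serra and Tilli [11] (see also [12, Corollary 4.5]). We follow their method and check that continuity of $V$ is enough. Put
$$L(s)=\frac{\varepsilon^2}2|\ddot q(s)|^2+V\big(q(\min\{s,T\})\big).$$

**Lemma 2.** *Almost everywhere in $(0,T)$,*
$$\varepsilon\,\dot q\cdot\ddot q=(\mathcal A-\mathcal A^2)L-2\varepsilon^2\mathcal A|\ddot q|^2. \tag{6}$$
*Moreover $|\dot q|\le C$, and for all $t\in[0,T]$,*
$$\Big|E_\varepsilon(t)+2\varepsilon\int_0^t|\ddot q|^2ds-E^0\Big|\le C\varepsilon^\alpha. \tag{7}$$

*Proof. Inner variation.* Fix $t\in[0,T)$. Let $g(s)=\frac12(s-t)_+^2$ and $\varphi(s)=s+\lambda g(s)$. For small $|\lambda|$ the curve $q\circ\varphi^{-1}$ is admissible, and its action is
$$\int_0^{\varphi^{-1}(T)}e^{-\varphi/\varepsilon}\Big(\frac{\varepsilon^2}2\Big|\frac{\ddot q}{\dot\varphi^2}-\frac{\ddot\varphi\,\dot q}{\dot\varphi^3}\Big|^2+V(q)\Big)\dot\varphi\,ds .$$
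We have $\varphi^{-1}(T)=T-\lambda g(T)+o(\lambda)$. By the last claim of Lemma 1, the integral from $T$ to $\varphi^{-1}(T)$ equals
$$-\lambda e^{-T/\varepsilon}g(T)V(q(T))+o(\lambda)=\lambda\int_T^\infty e^{-s/\varepsilon}(\dot g-g/\varepsilon)L\,ds+o(\lambda).$$
The integral over $(0,T)$ can be differentiated in $\lambda$ under the integral sign. Stationarity at $\lambda=0$ therefore gives
$$\int_t^\infty e^{-s/\varepsilon}\Big((\dot g-g/\varepsilon)L-2\varepsilon^2\dot g|\ddot q|^2-\varepsilon^2\dot q\cdot\ddot q\Big)ds=0 .$$
In other words, $(\mathcal A^2-\mathcal A^3)L-2\varepsilon^2\mathcal A^2|\ddot q|^2=\varepsilon\mathcal A(\dot q\cdot\ddot q)$ on $[0,T)$. Applying $1-\varepsilon\frac d{dt}$ gives (6).

*Energy.* By (6), the function $\mathcal E=\frac12|\dot q|^2+\mathcal A^2L+2\varepsilon^2\mathcal A|\ddot q|^2$ satisfies $\dot{\mathcal E}=-2\varepsilon|\ddot q|^2$. By (2)–(4),
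$$|\mathcal E(t)-E_\varepsilon(t)|\le C\varepsilon^\theta+C(\varepsilon|\dot q(t)|)^\alpha .$$
Using this at $t=0$ gives $\frac12|\dot q|^2\le\mathcal E\le\mathcal E(0)\le C$. Hence $|\mathcal E-E_\varepsilon|\le C\varepsilon^\alpha$ on $[0,T]$, and (7) follows. ∎

In particular, the energy is almost monotone:
$$E_\varepsilon(t)\le E_\varepsilon(s)+C\varepsilon^\alpha\qquad(0\le s\le t\le T). \tag{8}$$

## 3 The critical exponent

The two lemmas bound the loss of energy, with constants independent of the dimension.

**Theorem 1.** *Under (2), for all $t\in[0,T]$,*
$$-C\varepsilon^\alpha\le E^0-E_\varepsilon(t)\le2(8[V]_\alpha)^\gamma\,t\,\varepsilon^{\frac{3\alpha-2}{2-\alpha}}+C\varepsilon^\alpha .$$
*In particular, if $\alpha>2/3$ then $E_\varepsilon\to E^0$ uniformly on $[0,T]$.*

*Proof.* Integrating $|\ddot q|^2=\mathcal A|\ddot q|^2-\varepsilon\frac d{dt}\mathcal A|\ddot q|^2$ gives
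$$\int_s^t|\ddot q|^2\le(t-s+\varepsilon)\sup\mathcal A|\ddot q|^2. \tag{9}$$
Now take $s=0$ and use (3) and (7). ∎

*Remark 1.* Energy is also conserved for $\alpha=2/3$ if the modulus of continuity of $V$ is $o(r^{2/3})$. In that case, for each $\delta>0$ we have $|V(x)-V(y)|\le\delta|x-y|^{2/3}+C_\delta|x-y|$. Using this in (5) gives $\varepsilon\mathcal A|\ddot q|^2\le C\delta^{3/2}+C'_\delta\,\varepsilon$.

The power of $\varepsilon$ in Theorem 1 is optimal for every $\alpha$. The example is a valley with a level floor that bends at all scales. We show that a minimizer stays in the valley and must accelerate on every time interval of length $\varepsilon$.

**Theorem 2.** *Let $n\ge2$ and $\alpha\in(0,1)$. There are a potential satisfying (2) and initial data with $E^0=\frac12$ that have the following property. For each $E_*\in(0,\frac12)$ there is $c>0$, independent of $T$, such that*
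$$E_\varepsilon(t)\le\max\Big\{E_*,\ \tfrac12-c\,t\,\varepsilon^{\frac{3\alpha-2}{2-\alpha}}+C\varepsilon^\alpha\Big\} \tag{10}$$
*for all sufficiently small $\varepsilon$ and all $t\in[0,T]$.*

*Consequently, for every $t\in(0,T]$, we have $\limsup_{\varepsilon\to0}E_\varepsilon(t)<E^0$ if $\alpha=2/3$, and $E_\varepsilon(t)\to0$ if $\alpha<2/3$.*

*Proof.* It suffices to treat $n=2$. Extra coordinates on which $V$ does not depend, and which have zero initial data, vanish along every minimizer.

*The potential.* Fix an even integer $b$ with $b^{2-\gamma}\ge11$. For a small $\delta\in(0,1]$, to be chosen below, set
$$f(x)=\delta\sum_{j\ge0}b^{-\gamma j}(1-\cos b^jx),\qquad V(x,y)=|y-f(x)|^\alpha,\qquad q^0=(0,0),\quad q^1=(1,0).$$
We require $\delta$ to be so small that $|f'|\le1$. Then $[V]_\alpha\le2$, so the constants of Section 2 depend only on $\alpha$.

Let $f_\varepsilon$ be the part of the series with $b^j\le1/\varepsilon$. Summing geometric series gives
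$$|f-f_\varepsilon|\le C\delta\varepsilon^\gamma,\quad|f'-f_\varepsilon'|\le C\delta\varepsilon^{\gamma-1},\quad|f_\varepsilon'|\le C\delta,\quad|f_\varepsilon''|\le C\delta\varepsilon^{\gamma-2}. \tag{11}$$
There is also $c_0=c_0(\alpha)>0$ such that, for every interval $I$ of length $h\le1$ and every affine function $\ell$,
$$\max_I|f-\ell|\ge c_0\delta h^\gamma. \tag{12}$$
To see this, let $j$ be the least integer for which $h_j=\pi b^{-j}\le h/3$. Take the second difference of $f/\delta$ at three consecutive points of $h_j\mathbb Z\cap I$. The terms of index greater than $j$ contribute zero, because $b$ is even. The term of index $j$ contributes $\pm4b^{-\gamma j}$. The remaining terms contribute at most $\pi^2b^{-\gamma j}/(b^{2-\gamma}-1)\le b^{-\gamma j}$ in absolute value. Since $h_j>h/(3b)$, this proves (12).

*Rescaling.* Write $q=(x,y)$ and assume $S=T/\varepsilon\ge1$. For $s\in[0,S]$ define
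$$Y(s)=\varepsilon^{-\gamma}y(\varepsilon s),\qquad F(s)=\varepsilon^{-\gamma}f(x(\varepsilon s)),\qquad G(s)=\varepsilon^{-\gamma}f_\varepsilon(x(\varepsilon s)).$$
If we keep $x$ fixed and vary $y$, both relevant terms of (1) scale as $\varepsilon^\theta$. Thus, for every $s$, the function $Y$ minimizes
$$\int_s^Se^{s-r}\Big(\tfrac12(Y'')^2+|Y-F|^\alpha\Big)dr \tag{13}$$
among $H^2$ functions with the same value and derivative at $s$.

We have $G''=\varepsilon^{2-\gamma}(f_\varepsilon''\dot x^2+f_\varepsilon'\ddot x)$. So (3), (11) and the bound on $\dot q$ give
$$|F-G|+|F'-G'|\le C\delta,\qquad\int_s^Se^{s-r}(G'')^2dr\le C\delta^2. \tag{14}$$
Put $Z=Y-G$, so that $Z(0)=Z'(0)=0$, and let
$$J(s)=\int_s^Se^{s-r}\big((Z'')^2+|Z|^\alpha\big)dr .$$
Let $P\in H^2(s,S)$ have the same value and derivative as $Z$ at $s$. Comparing $Y$ with $G+P$ in (13) and using (14), we obtain
$$J(s)\le C\int_s^Se^{s-r}\big((P'')^2+|P|^\alpha\big)dr+C\delta^\alpha. \tag{15}$$

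*Confinement.* We use an elementary estimate. If $(Z'')^2+|Z|^\alpha$ has mean at most $\Lambda$ on an interval $I$ of length $\tau$, then
$$\max_I|Z|+\tau\max_I|Z'|\le C\big(\Lambda^{1/\alpha}+\tau^2\Lambda^{1/2}\big). \tag{16}$$
Indeed, each outer third of $I$ contains a point where $|Z|^\alpha\le3\Lambda$. By the mean value theorem, $|Z'|\le C\Lambda^{1/\alpha}/\tau$ somewhere in $I$. The oscillation of $Z'$ on $I$ is at most $\tau\Lambda^{1/2}$, and (16) follows.

Let $1/\tau$ be a large integer and put $\kappa=\tau^{2\theta}$, so that $\kappa^{1/\alpha}=\tau^2\kappa^{1/2}$. Suppose that $J(s)\le\kappa$ and $s+2\le S$. Divide $[s+1,s+2]$ into intervals of length $\tau$. On one of them, say $I=[s_1,s_1+\tau]$, estimate (16) applies with $\Lambda=e^2\kappa$.

On $I$, let $P$ be the cubic that matches $Z$ and $Z'$ at $s_1$ and has a double zero at $s_1+\tau$. Extend it by zero to the right. By (16), $(P'')^2+|P|^\alpha\le C\kappa$ on $I$. Hence (15) gives
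$$J(s_1)\le C\kappa\tau+C\delta^\alpha .$$
Taking $P=0$ in (15) also gives $J(0)\le C\delta^\alpha$.

We now fix $\tau$, and then $\delta$, so that both bounds are at most $\kappa$. These choices depend only on $\alpha$. By induction, $J\le\kappa\le1$ along a sequence that starts at $0$, has gaps between $1$ and $2$, and ends beyond $S-2$. Since $J(s')\le e^{s'-s}J(s)$ for $s'\ge s$, it follows that $J\le e^2$ on $[0,S]$.

Applying (16) on unit intervals and using (14), we find that $H=Y-F$ satisfies
$$|H|+|H'|\le C_1\quad\text{on }[0,S], \tag{17}$$
with $C_1$ depending only on $\alpha$. Since $V(q)=\varepsilon^\theta|H|^\alpha$ and $\dot y=f'(x)\dot x+\varepsilon^{\gamma-1}H'$, this implies
$$E_\varepsilon\le\dot x^2+o(1)\quad\text{uniformly on }[0,T]. \tag{18}$$

*Forced acceleration.* Fix $w\in(0,1]$. Suppose that $|\dot x(t)|\ge w$ and $t+\varepsilon\le T$. Put $s=t/\varepsilon$ and
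$$d^2=\varepsilon^{1-\theta}\int_t^{t+\varepsilon}|\ddot q|^2\ \ge\ \int_s^{s+1}(Y'')^2 .$$
We claim that $d$ is bounded below by a positive constant depending only on $\alpha$ and $w$.

On $[t,t+\varepsilon]$, the curve $q$ stays within $\varepsilon^\gamma d$ of $q(t)+(\cdot-t)\dot q(t)$. This segment is the graph of an affine function over an interval of length at least $w\varepsilon$. Setting $\rho=c_0\delta w^\gamma/4$, we get from (12)
$$\max_{[s,s+1]}|H|\ge4\rho-2d .$$
If $d\ge\rho$, the claim holds. Otherwise, by (17), there is an interval $I\subset[s,s+1]$ of length $\min\{\frac12,\rho/C_1\}$ on which $H$ has constant sign and $\rho\le|H|\le C_1$.

Let $\phi\ge0$ be a translate of a fixed nonzero smooth bump, supported in $I$. Because $H$ does not vanish on $I$, the functional (13) is differentiable in the direction $\phi$. Minimality gives
$$d\,\|\phi''\|_{L^2}\ge\Big|\int_Ie^{s-r}Y''\phi''\,dr\Big|=\alpha\int_Ie^{s-r}|H|^{\alpha-1}\phi\,dr\ge\frac{\alpha C_1^{\alpha-1}}e\int\phi .$$
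This proves the claim. Thus there is $c=c(\alpha,w)\in(0,1]$ with
$$2\varepsilon\int_t^{t+\varepsilon}|\ddot q|^2\ge c\,\varepsilon^\theta. \tag{19}$$

*Summation.* Suppose $E_\varepsilon(t)>E_*$. For small $\varepsilon$, (8) and (18) give $|\dot x|\ge w:=\sqrt{E_*/2}$ on all of $[0,t]$. Sum (19) over $\lfloor t/\varepsilon\rfloor$ consecutive intervals and insert the result in (7). Since $\theta>\alpha$, this gives (10). ∎

## 4 Friction from quadratic variation

On the line the lost energy can be computed exactly. In this section $n=1$, $q^0=0$ and $q^1>0$. Constants may depend on all fixed data, but not on $\varepsilon$.

We use the notion of quadratic variation of Russo and Vallois [9], applied to a single function. We say that $V$ has *quadratic variation $Q$ on $[0,a]$* if $Q$ is continuous and
$$Q_h(x):=\frac1h\int_0^x|V(\xi+h)-V(\xi)|^2d\xi\longrightarrow Q(x)\qquad\text{as }h\downarrow0,$$
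for every $x\in[0,a]$. The convergence is then uniform, because each $Q_h$ is nondecreasing. If $\alpha>1/2$, then $Q=0$.

**Theorem 3.** *Let $V$ satisfy (2) with $\alpha>2/5$ and have quadratic variation $Q$ on $[0,a]$. Let $k$ be a positive continuous solution on $[0,a]$ of*
$$k(x)+V(x)+\int_0^x\frac{dQ}{4k}=E^0. \tag{20}$$
*Define $\bar q$ by $\int_0^{\bar q(t)}(2k)^{-1/2}dx=t$, up to the time $t_a$ at which it reaches $a$. Then $q_\varepsilon\to\bar q$ in $C^1([0,T'])$ for every $T'<\min\{T,t_a\}$.*

*Proof. The acceleration.* Let $\psi(r)=(r-1)e^{-r}$, the kernel of $\mathcal A^2-\mathcal A$. It satisfies $\int_u^\infty\psi=ue^{-u}$, and in particular $\int_0^\infty\psi=0$. Define
$$\Phi_\varepsilon(x,v)=\varepsilon^{-1/2}\int_0^\infty\psi(r)V(x+\varepsilon vr)\,dr .$$
By (3), the acceleration terms on the right of (6) are $O(\varepsilon^\theta)$. By (4), replacing $q(t+\varepsilon r)$ with $q(t)+\varepsilon r\dot q(t)$ inside $V$ also costs $O(\varepsilon^{\alpha\gamma})=O(\varepsilon^\theta)$. For $t\le T'$, the range $t+\varepsilon r>T$ contributes an exponentially small error. Hence, almost everywhere on $[0,T']$,
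$$\sqrt\varepsilon\,\dot q\,\ddot q=-\Phi_\varepsilon(q,\dot q)+O(\varepsilon^{\theta-1/2}). \tag{21}$$
The error tends to zero, because $\alpha>2/5$ is equivalent to $\theta>1/2$.

*Bounds on $\Phi_\varepsilon$.* Put $v_-=\frac12\min_{[0,a]}\sqrt{2k}$, and let $M$ be the bound on $|\dot q|$ from Lemma 2. For $v\in[v_-,M]$ we can write
$$\Phi_\varepsilon(x,v)=\varepsilon^{-1/2}\int_0^\infty v^{-1}\psi(u/v)\big(V(x+\varepsilon u)-V(x)\big)du .$$
The kernel and its derivative in $v$ are bounded by $Ce^{-u/(2M)}$. By Cauchy–Schwarz,
$$\Phi_\varepsilon^2+(\partial_v\Phi_\varepsilon)^2\le CN_\varepsilon(x),\qquad N_\varepsilon(x):=\frac1\varepsilon\int_0^\infty e^{-u/(2M)}|V(x+\varepsilon u)-V(x)|^2du. \tag{22}$$
The convergence of $Q_h$ and (2) give $Q_h(a)\le C(1+h)$ for all $h>0$. By dominated convergence,
$$\int_0^xN_\varepsilon=\int_0^\infty ue^{-u/(2M)}Q_{\varepsilon u}(x)\,du\longrightarrow4M^2Q(x)\quad\text{uniformly on }[0,a]. \tag{23}$$

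*Constant speed.* Since $\psi$ has integral zero,
$$\Phi_\varepsilon(x,v)^2=-\frac1{2\varepsilon}\iint\psi(r)\psi(r')\,|V(x+\varepsilon vr)-V(x+\varepsilon vr')|^2\,dr\,dr' .$$
Fix $v\in[v_-,M]$ and $[x_1,x_2]\subset[0,a)$. The uniform convergence of $Q_h$ gives
$$\frac1\varepsilon\int_{x_1}^{x_2}|V(x+\varepsilon vr)-V(x+\varepsilon vr')|^2dx\longrightarrow v|r-r'|\big(Q(x_2)-Q(x_1)\big).$$
The left side is at most $C(1+r+r')^2$, by the bound on $Q_h(a)$. Furthermore,
$$-\frac12\iint\psi(r)\psi(r')|r-r'|=\iint\psi(r)\psi(r')\min\{r,r'\}=\int_0^\infty u^2e^{-2u}du=\frac14 .$$
Therefore
$$\int_{x_1}^{x_2}\Phi_\varepsilon(x,v)^2dx\longrightarrow\frac v4\big(Q(x_2)-Q(x_1)\big). \tag{24}$$

*Compactness.* Fix $a'\in(\bar q(T'),a)$. Let $t_\varepsilon$ be the first time at which $\dot q=v_-$, $q=a'$ or $t=T'$, and put $a_\varepsilon=q(t_\varepsilon)$. Up to this time $q$ is increasing, so its velocity is a function $v_\varepsilon(x)\in[v_-,M]$ of the position $x\in[0,a_\varepsilon]$.

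Insert (21) in (7) and change variables by $dt=dx/v_\varepsilon$. Estimates (22) and (23) control the cross term, and we obtain
$$\frac12v_\varepsilon(x)^2+V(x)+\int_0^x\frac{2\,\Phi_\varepsilon(\xi,v_\varepsilon(\xi))^2}{v_\varepsilon(\xi)^3}\,d\xi=E^0+o(1), \tag{25}$$
uniformly on $[0,a_\varepsilon]$. By (22) and (23) again,
$$|v_\varepsilon(x)-v_\varepsilon(x')|\le C|V(x)-V(x')|+C|Q(x)-Q(x')|+o(1).$$
Extend $v_\varepsilon$ to $[0,a']$ by its value at $a_\varepsilon$. By the Arzelà–Ascoli argument, every sequence $\varepsilon\to0$ has a subsequence along which $a_\varepsilon\to a_0$ and $v_\varepsilon\to v$ uniformly, with $v$ continuous.

*Identification.* Let $w$ be a step function with values in $[v_-,M]$. By (22) and (23), replacing $v_\varepsilon$ with $w$ changes the integral in (25) by at most $C\|v_\varepsilon-w\|_\infty$. By (24), the new integral converges to $\int_0^xdQ/(2w^2)$.

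Letting $w\to v$ uniformly, we see that $v^2/2$ solves (20) on $[0,a_0]$. Both $k$ and $v^2/2$ are bounded away from zero. Gronwall's lemma for the atomless measure $dQ$ therefore gives $v^2/2=k$ on $[0,a_0]$.

The sequence was arbitrary, so $\sup_{[0,t_\varepsilon]}|\dot q_\varepsilon-\sqrt{2k(q_\varepsilon)}|\to0$. Hence $\int_0^{q_\varepsilon(t)}(2k)^{-1/2}dx=t+o(1)$, and $\|q_\varepsilon-\bar q\|_{C^1([0,t_\varepsilon])}\to0$. For small $\varepsilon$ this excludes both $\dot q_\varepsilon(t_\varepsilon)=v_-$ and $q_\varepsilon(t_\varepsilon)=a'$. Thus $t_\varepsilon=T'$. ∎

*Remark 2.* For $\alpha=2/3$, the restriction $n\ge2$ in Theorem 2 is necessary. Let $n=1$, with arbitrary initial data. By (3), (7) and (9), along subsequences $q_\varepsilon\to p$ and $E_\varepsilon\to E$ uniformly, with $E$ Lipschitz and nonincreasing. Put $K=E-V(p)$, so that $|\dot p|\le\sqrt{2K}$.

On compact subsets of $\{K>0\}$, (6) gives $\varepsilon|\ddot q_\varepsilon|\le C\varepsilon^{2/3}$. By (7), $E$ is locally constant there. Now let $t\in\{K=0\}$ be a density point of that set, and let $\omega$ be the oscillation of $V(p)$ on $[t,t+h]$. On this interval $K\le\omega$, so $p$ varies by at most $o(h)\sqrt\omega$. Then $\omega\le o(h^{2/3})\,\omega^{1/3}$, which gives $0\le E(t)-E(t+h)\le\omega=o(h)$. Thus $E'=0$ almost everywhere, and energy is conserved.

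**Brownian potentials.** Let $B$ be a standard Brownian motion indexed by $x\ge0$. Fix $\sigma>0$ and put $k_0=\frac12(q^1)^2$. Let $k$ solve
$$k(x)=k_0-\sigma B(x)-\frac{\sigma^2}4\int_0^x\frac{d\xi}{k(\xi)} \tag{26}$$
up to its first zero $x_*$.

Before it hits zero, a Bessel process of dimension $D$ solves $dR=d\beta+\frac{D-1}{2R}dx$, with $\beta$ a Brownian motion. So $k/\sigma$ is a Bessel process of dimension $1/2$. For $0<D<2$, the first zero of such a process started at $R_0>0$ has the law of $R_0^2/(2\mathcal G_{1-D/2})$, where $\mathcal G_\nu$ is a Gamma variable of shape $\nu$ and scale one (see [5]). Hence $x_*$ is finite and
$$x_*\overset{\text{law}}=\frac{k_0^2}{2\sigma^2\,\mathcal G_{3/4}}. \tag{27}$$
By (26), $\int_0^{x_*}dx/k<\infty$. Therefore $t_*=\int_0^{x_*}(2k)^{-1/2}dx$ is finite too. Define $\bar q$ as in Theorem 3 for $t<t_*$, and put $\bar q(t)=x_*$ for $t\ge t_*$.

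**Theorem 4.** *Almost surely, the following holds. Let $V$ satisfy (2) with some $\alpha\in(2/5,1/2)$, and suppose that $V-V(0)=\sigma B$ on $[0,x_*+1]$. Then $q_\varepsilon\to\bar q$ in $C^1([0,T'])$ for all $T'<T<\infty$. The resting point $x_*$ is not a local minimum of $V$.*

Such potentials exist: extend $\sigma B$ by constants outside $[0,x_*+1]$ and add a constant.

*Proof. Quadratic variation.* For the function $\sigma B$, the variable $Q_h(x)$ has mean $\sigma^2x$ and variance at most $4\sigma^4xh$. By Chebyshev's inequality and Borel–Cantelli, it converges almost surely along $h_j=j^{-2}$. For $h_{j+1}\le h\le h_j$, the local $2/5$-Hölder continuity of $B$ gives
$$\Big|\sqrt{hQ_h(x)}-\sqrt{h_jQ_{h_j}(x)}\Big|\le Cj^{-6/5}=o\big(\sqrt{h_j}\big).$$
Thus, almost surely, $Q_h(x)\to\sigma^2x$ for all rational $x$, and by monotonicity for all $x$. Equation (20) becomes (26), and Theorem 3 applies for every $a<x_*$. This proves the convergence on compact subsets of $[0,\min\{T,t_*\})$.

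*Barriers.* We show that $V$ exceeds $V(x_*)$ at points arbitrarily close to $x_*$ on both sides. By the strong Markov property, $B(x_*+\cdot)-B(x_*)$ takes both signs in every right neighborhood of zero. This gives the barriers on the right, and it shows that $x_*$ is not a local minimum.

For the left side, let $x_j$ be the first point where $k=2^{-j}k_0$, so that $x_j\uparrow x_*$. Consider the events
$$A_j=\Big\{\frac{\sigma^2}4\int_{x_j}^{x_{j+1}}\frac{d\xi}k>2^{-j}k_0\Big\}.$$
By the strong Markov property and Brownian scaling, they are independent and have the same probability. The event $A_0$ occurs if $k$ stays in $(k_0/2,2k_0)$ on $[0,9k_0^2/\sigma^2]$. This has positive probability by Girsanov's theorem, since the drift is bounded in that range. So almost surely infinitely many $A_j$ occur. On $A_j$, (26) gives
$$V(x_j)-V(x_*)=\frac{\sigma^2}4\int_{x_j}^{x_*}\frac{d\xi}k-k(x_j)>0 .$$

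*Rest.* Suppose $T>t_*$. For $s<t_*$, (8) gives
$$\limsup_{\varepsilon\to0}\ \sup_{[s,T]}E_\varepsilon\le k(\bar q(s))+V(\bar q(s)), \tag{28}$$
and the right side tends to $V(x_*)$ as $s\uparrow t_*$.

The curves $q_\varepsilon$ are uniformly Lipschitz. Any uniform subsequential limit $p$ agrees with $\bar q$ up to $t_*$. By (28), it satisfies $V(p(t))\le V(x_*)$ for $t\ge t_*$. Being continuous, $p$ cannot cross the barriers, so it remains at $x_*$. Hence $q_\varepsilon\to\bar q$ uniformly on $[0,T]$.

Subtracting $V(q_\varepsilon)$ in (28) now shows that $\limsup_{\varepsilon\to0}\sup_{[s,T]}|\dot q_\varepsilon|$ tends to zero as $s\uparrow t_*$. The same is true of $\sup_{[s,T]}|\dot{\bar q}|$. So the velocities also converge uniformly. ∎

A particle that conserved its energy would travel strictly farther, up to the first point where $\sigma B=k_0$. The law of that point is (27) with $\mathcal G_{1/2}$ in place of $\mathcal G_{3/4}$.

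## 5 Conclusions

For the continuous potentials allowed in [2], an action with no friction term can produce dissipative motion. In dimension at least two the critical Hölder exponent is $2/3$, and the worst dissipation rate is of order $\varepsilon^{(3\alpha-2)/(2-\alpha)}$ (Theorems 1 and 2). On the line, the friction acting on a moving particle is determined by the quadratic variation of the potential (Theorem 3). This friction does not do the job that learning asks of it, since on a Brownian loss it stops the parameters at a point that is not a local minimum (Theorem 4).

Two questions remain open. For $n\ge2$ our results concern the energies of the minimizers, and we have neither identified the limiting curves nor proved strong convergence of the velocities. For $n=1$ and $1/2<\alpha<2/3$, Theorem 3 gives conservation of energy until the velocity first vanishes, and we do not know whether conservation can fail afterwards.
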